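# Sampling and Smoothing the Sharpness-Aware Boltzmann Distribution: A Threshold at Radius $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Landscape-Smoothed SAM (LSAM) samples from the Boltzmann distribution of the Sharpness-Aware Minimization (SAM) loss and optimizes its Gaussian smoothing. We determine the cost of both tasks for well-conditioned strongly convex losses on $\mathbb R^d$. For normalized SAM with radius $\rho\le c\sqrt d$, each takes $\exp(\Theta(\rho^4/d))$ queries, up to a factor polynomial in $d$. Below $\rho\asymp d^{1/4}$, the usual SAM-Langevin sampler is accurate and the LSAM objective has one critical point. Above it, the objective can have exponentially many spurious local minima, although neither SAM nor smoothing alone creates any. The cause is the one-step approximation of the adversary. With $m$ ascent steps the threshold moves to $d^{m/(2m+2)}$, and with the exact worst-case loss it disappears from this range of radii.

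## 1 Introduction

Many methods for the problem $\min_{x\in\mathbb R^d}f(x)$ first replace the loss $f$ by one that favors flat minima. *Sharpness-Aware Minimization* (Foret et al., 2021) uses the worst-case loss $f^{\max}(x)=\max_{|\epsilon|\le\rho}f(x+\epsilon)$ and approximates it by one ascent step. *Entropy-SGD* (Chaudhari et al., 2017) convolves $e^{-f}$ with a Gaussian. Teng and Zhang (2025) combine the two through the distributions

$$
\pi_{\rm SAM}(x)\propto\exp\Big(-f\Big(x+\frac{\rho\nabla f(x)}{|\nabla f(x)|+\gamma}\Big)\Big),\qquad \pi_{\rm LSAM}=\pi_{\rm SAM}*\mathcal N(0,\lambda^{-1}\mathrm{Id}).
$$

Their method, LSAM, samples in an inner loop and climbs $\log\pi_{\rm LSAM}$ in an outer loop. They prove that these densities exist when $e^{-f}$ is integrable and $f$ is convex or Lipschitz. They also argue that the smoothed landscape is less likely to trap an optimizer.

Existence does not tell us whether either loop can do its job. The natural test case is a well-conditioned strongly convex loss, for which $e^{-f}$ is easy both to sample and to maximize.

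> For such a loss, how large can the radius be before $\pi_{\rm SAM}$ can no longer be sampled, and $\pi_{\rm LSAM}$ can no longer be optimized?

The answer depends on one number. In units where the strong convexity constant is $1$, it is

$$
B=\frac{d\,\rho^2(\rho+\gamma)^2}{(\sqrt d+\gamma)^4},
$$

which equals $\rho^4/d$ when $\gamma=0$. A typical sample has norm of order $\sqrt d$. The transition at $B\asymp1$ therefore occurs while the perturbation is still a vanishing fraction of the sample.

We prove: (1) both tasks have query complexity $e^{\Theta(B)}$, up to a polynomial factor; (2) the LSAM objective has one critical point for small $B$, and can have $e^{\Omega(B)}$ spurious local minima for large $B$; (3) Langevin dynamics with the usual SAM gradient samples $\pi_{\rm SAM}$ with error $O(\sqrt B+e^{-d/2})$; (4) these results extend to any fixed number of ascent steps, with an explicit change in $B$.

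## 2 Related Work

Sharpness-aware posteriors were proposed by Nguyen et al. (2023), and Möllenhoff and Khan (2023) related SAM to Bayesian inference through convex conjugates. Compagnoni et al. (2023) derived diffusion models of SAM, while Bruno et al. (2025) analyzed Langevin dynamics with random perturbations in place of adversarial ones. Wen et al. (2023) showed that the one-step and worst-case losses penalize different notions of sharpness. Park et al. (2025) found that the one-step loss can have false minimizers, and proved that convexity excludes them. For sampling, $e^{-f}$ needs only $\exp((\log d)^{1/2+o(1)})$ queries when $\mathrm{Id}\preceq\nabla^2f\preceq2\,\mathrm{Id}$ (Zou and Wang, 2026). Exponential lower bounds are known for nonconvex potentials, obtained by hiding a well in one of many disjoint regions (Ge et al., 2018; He and Zhang, 2025), and we use that counting argument. Our upper bounds draw on the perturbation theory of log-Sobolev measures (Aida and Shigekawa, 1994; Bobkov and Götze, 1999), on inexact Langevin analysis (Vempala and Wibisono, 2019; Yang and Wibisono, 2022), and on standard importance sampling (Agapiou et al., 2017).

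**Remark 1.** Our hard instances are strongly convex, with condition number as close to $1$ as desired. The well is created by the SAM step. To our knowledge, no complexity bound for $\pi_{\rm SAM}$ or $\pi_{\rm LSAM}$ was previously known on this class.

## 3 Theoretical Analysis

### 3.1 Formulation

Let $A(p)=\rho p/(|p|+\gamma)$, with $A(0)=0$. For an integer $m\ge1$, define the $m$-step SAM loss $V$ by

$$
z_0=x,\qquad g_j=\nabla f(z_j),\qquad z_{j+1}=x+A(g_j),\qquad V(x)=f(z_m).\tag{1}
$$

The case $m=1$ is the loss of Teng and Zhang. For $\gamma=0$, recursion (1) is the generalized power method for maximizing $f$ over a ball (Journée et al., 2010). We set $\pi_{\rm SAM}\propto e^{-V}$ and

$$
I(y)=\int e^{-V(x)-\frac\lambda2|x-y|^2}dx,\qquad \pi_{\rm LSAM}\propto I,\qquad F=-\log I .
$$

We call $F$ the *LSAM objective*. The governing parameters are

$$
r=\frac{\rho}{\sqrt d+\gamma},\qquad \theta=\frac{\gamma}{\sqrt d+\gamma},\qquad \sigma=r(\theta+r^m),\qquad B=\sigma^2d .
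$$

**Assumption 1.** Fix $\kappa>1$, $\lambda>0$ and $m\ge1$.

- **(A1) Loss.** $f\in C^\infty(\mathbb R^d)$, $\mathrm{Id}\preceq\nabla^2f\preceq\kappa\,\mathrm{Id}$, $f(0)=0$ and $\nabla f(0)=0$.
- **(A2) Range.** $\rho>0$, $\gamma\ge0$, $r\le r_0$ and $d\ge d_0$.

This assumption is in force throughout. The positive constants $r_0,d_0,c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $(\kappa,\lambda,m)$. The values of $c$ and $C$ may change between occurrences. Under (A2), $B$ ranges from $0$ to order $d$. All proofs are in Appendix B.

We first compare $V$ with a convex function. Write $D_2(q\|\nu)=\log\mathbb E_\nu(q/\nu)^2$, and recall that $\mathrm{KL}\le D_2$.

**Theorem 1 (Convex companion).** *There is a $1$-strongly convex function $U$ with $2\kappa$-Lipschitz gradient and minimum $U(0)=0$ that has the following property. For $\mu\in\{0,\lambda\}$, let*

$$
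q_y(x)\propto e^{-V(x)-\frac\mu2|x-y|^2},\qquad \nu_y(x)\propto e^{-U(x)-\frac\mu2|x-y|^2}.
$$

*Then for all $y,y'\in\mathbb R^d$,*

$$
D_2(q_{y'}\|\nu_y)\le C\big(B+\sigma^2|y|^2+|y-y'|^2\big)+e^{-d}.
$$

For $\mu=0$ we have $q_y=\pi_{\rm SAM}$. For $\mu=\lambda$, $q_y$ is the target of LSAM's inner loop.

**Remark 2.** The scale $B$ has a simple origin. A bump of width $\ell$ and bounded curvature changes $f$ by order $\ell^2$ and $\nabla f$ by order $\ell$. Because the ascent has not converged, the change in $\nabla f$ affects $V$ to first order, by about $\ell\sqrt B$. Moving a sample a distance $\ell$ costs only order $\ell^2$ in log-probability. A bump with $\ell=c\sqrt B$ can therefore attract almost all of the mass.

### 3.2 The Smoothed Landscape

**Theorem 2 (Critical points).**

1. *If $B\le c$, then $F$ has exactly one critical point.*
2. *Every critical point $y$ satisfies $F(y)\le\min F+C(B+e^{-d})$.*
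3. *If $B\ge C$, there is a loss satisfying (A1) for which $F$ has at least $e^{cB}$ local minima with $F\ge\min F+cB$. Along any path from one of them to another, or to a global minimum, $F$ rises at least $cB$ above its starting value.*

**Remark 3.** Part 3 needs both ingredients of LSAM. Without SAM ($\rho=0$), $F$ is strongly convex by the Brascamp–Lieb inequality. Without smoothing, the one-step loss has no critical point other than the origin. Indeed, for $x\neq0$ we have $\nabla V=(\mathrm{Id}+\nabla^2f(x)DA(g_0))g_1$. The matrix is invertible because $DA\succeq0$, and $g_1\ne0$ because $\langle z_1,x\rangle\ge|x|^2$.

### 3.3 Query Complexity

An algorithm may be randomized and adaptive. It knows all parameters, and a query at $x$ returns $f(x)$ and $\nabla f(x)$. We consider three tasks.

- **(T1)** Sample from $\pi_{\rm SAM}$ within total variation $1/4$.
- **(T2)** Sample from $\pi_{\rm LSAM}$ within total variation $1/4$.
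- **(T3)** With probability at least $3/4$, output $y$ with $F(y)\le\min F+1$.

**Theorem 3 (Matching exponents).** *For each task, the least number $Q$ of queries that suffices for every loss in (A1) satisfies*

$$
c\,e^{cB}-1\ \le\ Q\ \le\ Cd^Ce^{CB}.
$$

*The lower bound holds even if a query returns all derivatives of $f$. It also holds if the tolerance in (T3) is relaxed to $cB+1$. In contrast, tolerance $CB+1$ is attainable with $Cd^C$ queries.*

**Corollary 4 (Thresholds).** *Fix $\gamma\ge0$ and let $\rho=d^\beta$ with $\beta<1/2$. The three tasks have polynomial query complexity if and only if*

$$
\beta\le\frac m{2m+2}.
$$

*For larger $\beta$, their complexity is $\exp(\Theta(d^{(2m+2)\beta-m}))$.*

The thresholds are thus $d^{1/4},d^{1/3},d^{3/8},\dots$. If instead $\gamma\ge\sqrt d$, so that the step is essentially unnormalized, then $B\asymp r^2d$ for every $m$ and extra steps do not move the threshold.

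**Proposition 5 (Exact adversary).** *Let $\gamma=0$ and replace $V$ by $f^{\max}$. Then all three tasks can be solved with $Cd^C$ queries to $f$, for every $\rho\le r_0\sqrt d$.*

Above the threshold, the approximation that makes the SAM loss cheap to evaluate therefore makes it exponentially more expensive to sample.

## 4 Algorithm

We first analyze the sampler driven by the usual SAM gradient. We then give a method that attains the upper bounds of Theorem 3.

### 4.1 Langevin Dynamics with the SAM Gradient

Implementations of SAM drop the Jacobian of the perturbation and use $g_m$ in place of $\nabla V$. With independent standard Gaussian vectors $x_0,\xi_0,\xi_1,\dots$, the resulting sampler is

$$
x_{t+1}=x_t-\eta\big(g_m(x_t)+\mu(x_t-y)\big)+\sqrt{2\eta}\,\xi_t.\tag{2}
$$

Below the threshold, this omission is harmless.

**Theorem 6 (Accuracy of SAM-Langevin).** *For $\mu\in\{0,\lambda\}$ and $\eta\le c$,*

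$$
\mathrm{TV}(\mathrm{Law}(x_t),q_y)^2\le C\big(B+\sigma^2|y|^2+e^{-d}+\eta d+e^{-\eta t/2}(d+|y|^2)\big).
$$

### 4.2 Reweighting for Sampling and Optimization

For a small constant $a$, fixed in Appendix A, define the clipped step

$$
\bar A(p)=\frac{\rho p}{\max(|p|,a\sqrt d)+\gamma}.
$$

Let $\bar z_j,\bar g_j$ be the iterates of (1) with $\bar A$ in place of $A$. By Lemma 7 below, $\bar g_j$ converges geometrically to $\nabla U(x)$, and the same iterates approximate $U(x)$.

> **Algorithm 1: Sampling and optimization through the convex companion**
>
> 1. *Proposal.* To sample $\nu_y$, run (2) with $\bar g_j$ in place of $g_m$, for logarithmically large $j$.
> 2. *Sampling.* With $\mu=0$, draw $Ce^{CB}$ proposals. Return one with probability proportional to $e^{U-V}$. For (T2), add $\mathcal N(0,\lambda^{-1}\mathrm{Id})$ noise.
> 3. *Coarse optimization.* With $\mu=\lambda$, iterate $y\leftarrow\mathbb E_{\nu_y}x$ from $y=0$, using empirical means. Call the result $\hat y$.
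> 4. *Refinement.* Estimate $I$ on a net around $\hat y$ by importance sampling from $\nu_{\hat y}$. Return the best point.

Step 4 is efficient only in queries, since its net has size exponential in $d$.

## 5 Conclusion

On well-conditioned convex losses, the number $B$ governs the cost of sampling $\pi_{\rm SAM}$, the cost of optimizing $\pi_{\rm LSAM}$, and the appearance of spurious minima. For one-step normalized SAM, the transition is at radius $d^{1/4}$. These are worst-case results, and we make no claim about typical neural network losses. We have not determined the sharp dependence on $\kappa$ and $\lambda$, or the complexity for $r>r_0$.

## Appendix A. Additional Theorems

Let $\nu\propto e^{-\Phi}$, where $\Phi$ is $1$-strongly convex with $L$-Lipschitz gradient and minimizer $x^*$. We use the following standard facts. For (F1) and (F2), see Bakry et al. (2014).

- **(F1)** For every probability density $p$, $W_2^2(p,\nu)\le2\,\mathrm{KL}(p\|\nu)\le\mathrm{FI}(p\|\nu)$, where $\mathrm{FI}(p\|\nu)=\mathbb E_p|\nabla\log(p/\nu)|^2$.
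- **(F2)** If $\Phi$ is $\alpha$-strongly convex, then $\mathrm{Cov}(\nu)\preceq\alpha^{-1}\mathrm{Id}$.
- **(F3)** $\mathbb E_\nu|x-x^*|^2\le d$ and $\sup\nu\le(L/2\pi)^{d/2}$.
- **(F4)** (Bobkov and Götze, 1999.) For integrable, locally Lipschitz $\psi$, $\ \mathbb E_\nu e^{\psi-\mathbb E_\nu\psi}\le\mathbb E_\nu e^{|\nabla\psi|^2}$.

Apply (F4) to $\psi=t|x|^2$, and use Jensen's inequality in the form $\mathbb Ee^{4t^2|x|^2}\le(\mathbb Ee^{t|x|^2})^{4t}$. This gives

$$
\mathbb E_\nu e^{t|x|^2}\le e^{2t\,\mathbb E_\nu|x|^2}\qquad(0\le t\le1/8).\tag{3}
$$

Fix $0<a\le1/(7\kappa)$ with $4e(2\kappa+\lambda)a^2\le e^{-40}$, and require $\kappa r_0/a\le1/4$. Put $K=\{|x|\le2a\sqrt d\}$. The map $\bar A$ is $(r/a)$-Lipschitz, and it is the gradient of a radial convex function $h$ with $h(0)=0$. With $*$ denoting the convex conjugate, define $U$ by the Hopf-type formula

$$
U=(f^*-h)^*,\qquad\text{and set}\qquad W=V-U .
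$$

**Lemma 7 (Properties of the companion).** *The function $U$ is $1$-strongly convex, has $2\kappa$-Lipschitz gradient, and has minimum $U(0)=0$. Moreover:*

1. *For all $x$, $|\bar g_j-\nabla U(x)|\le2\kappa(\kappa r/a)^{j+1}|x|$. The number $f(\bar z_j)+\langle\bar g_j,x-\bar z_j\rangle+h(\bar g_j)$ is within $\frac12|\bar g_j-\nabla U(x)|^2$ of $U(x)$.*
2. *If $|x|\ge2a\sqrt d$, then $V(x)\ge|x|^2/8$ and $|\nabla W(x)|+|g_m-\nabla U(x)|\le C\sigma|x|$.*
3. *If $x\in K$, then $|W(x)|\le d$ and $|g_m-\nabla U(x)|\le\sqrt d$.*

The next lemma is a variant of a theorem of Yang and Wibisono (2022) that does not require a Lipschitz drift.

**Lemma 8 (Inexact Langevin).** *Let $\Phi,\nu,L$ be as above. Let $\zeta$ be a vector field of at most linear growth, and put $\mathcal E=\log\mathbb E_\nu e^{8|\zeta|^2}$. If $\eta\le1/(12L^2)$, the chain $x_{t+1}=x_t-\eta(\nabla\Phi+\zeta)(x_t)+\sqrt{2\eta}\,\xi_t$ satisfies*

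$$
\mathrm{KL}(\mathrm{Law}(x_t)\|\nu)\le e^{-\eta t/2}\,\mathrm{KL}(\mathrm{Law}(x_0)\|\nu)+\mathcal E+5L^2\eta d .
$$

All lower bounds come from the following construction.

**Proposition 9 (Planted wells).** *There is a constant $c_1\in(0,1]$ such that the following holds for $\mu\in\{0,\lambda\}$ and $B\ge C$. Put*

$$
\ell=c_1\sqrt B,\qquad n=\lfloor\min(1,\lambda)\ell^2/10\rfloor,\qquad N=\lceil e^{n/8}\rceil .
$$

*There are an orthogonal projection $P$ of rank $n$, points $p_1,\dots,p_N$ in its range at mutual distances at least $10\ell$, a quadratic loss $f_0$, and functions $\phi_1,\dots,\phi_N$ with the properties below. Write $S_i(t)=\{x:|Px-p_i|\le t\ell\}$. Let $V_0$ and $V_{i,s}$ be the SAM losses of $f_0$ and $f_0+s\phi_i$.*

- **(W1)** *$\phi_i$ is supported in $S_i(1)$, and $f_0+\sum_is_i\phi_i$ satisfies (A1) for all $s_1,\dots,s_N\in[0,1]$.*
- **(W2)** *The SAM loss of $f_0+\sum_is_i\phi_i$ equals $V_{i,s_i}$ on $S_i(2)$, and equals $V_0$ outside $\bigcup_iS_i(2)$.*
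- **(W3)** *Define*

$$
M_0=\max_y\int e^{-V_0(x)-\frac\mu2|x-y|^2}dx,\qquad J_i(y;s)=\int_{S_i(2)}e^{-V_{i,s}(x)-\frac\mu2|x-y|^2}dx .
$$

*Then $M_i(s):=\max_yJ_i(y;s)$ is continuous on $[0,1]$, with $M_i(0)\le M_0$ and $M_i(1)\ge e^{\ell^2}M_0$.*

## Appendix B. Proofs

We decrease $r_0$ and increase $d_0$ finitely many times. For $p\ne0$ and $u=p/|p|$,

$$
DA(p)=\frac{\rho}{|p|+\gamma}\Big(\mathrm{Id}-uu^\top+\frac{\gamma}{|p|+\gamma}uu^\top\Big).\tag{4}
$$

Hence, when $|p|\ge c\sqrt d$,

$$
\|DA(p)\|\le Cr,\qquad|DA(p)p|\le Cr\theta|p|,\qquad\|D^2A(p)\|\le Cr/\sqrt d.\tag{5}
$$

For all $p$ we have $|A(p)|\le r\max(|p|,\sqrt d)$. By induction on $j$, every loss in (A1) therefore satisfies

$$
|z_j-x|\le2\kappa r\max(|x|,\sqrt d).\tag{6}
$$

Both the upper and the lower bounds are driven by the vector

$$
b=DA(g_{m-1})\,g_m .
$$

### B.1 Proofs for Appendix A

**Proof of Lemma 7.** The function $f^*$ is $1/\kappa$-strongly convex and $1$-smooth, while $h$ is convex and $1/(4\kappa)$-smooth. So $f^*-h$ is $3/(4\kappa)$-strongly convex and $1$-smooth, with minimum $0$ at the origin. Conjugation gives the first assertions.

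*Step 1: The fixed point.* The vector $p=\nabla U(x)$ solves $x=\nabla f^*(p)-\bar A(p)$. Equivalently, it is a fixed point of $p\mapsto\nabla f(x+\bar A(p))$. This map is a $(\kappa r/a)$-contraction, and $\bar g_j$ is its $(j+1)$-st iterate from $0$. Since $|\nabla U(x)|\le2\kappa|x|$, the gradient bound follows. The number in part 1 is the value at $\bar g_j$ of $p\mapsto\langle p,x\rangle-f^*(p)+h(p)$. This function is concave and $1$-smooth, with maximum $U(x)$ at $\nabla U(x)$, which gives the value bound.

*Step 2: Outside $K$.* Let $|x|\ge2a\sqrt d$. Induction gives $|\bar z_j-x|\le|x|/2$, so $|\bar g_j|\ge|\bar z_j|\ge a\sqrt d$. Clipping is therefore inactive, so $\bar z_j=z_j$ and $V\ge|x|^2/8$. Part 1 yields

$$
|g_m-\nabla U|\le Cr^{m+1}|x|,\qquad|g_m-g_{m-1}|\le Cr^m|x| .
$$

Writing $b=DA(g_{m-1})g_{m-1}+DA(g_{m-1})(g_m-g_{m-1})$ and using (5), we obtain

$$
|b|\le C\sigma|x|.\tag{7}
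$$

The recursion $Dz_{j+1}=\mathrm{Id}+DA(g_j)\nabla^2f(z_j)Dz_j$ gives $\|Dz_j\|\le4/3$ and

$$
\nabla V=g_m+Dz_{m-1}^\top\nabla^2f(z_{m-1})\,b .
$$

Part 2 follows.

*Step 3: Inside $K$.* The norm $|A(p)|$ is nondecreasing in $|p|$. So if $|z_j|\le3a\sqrt d$, then $|A(g_j)|\le(r/a)\,3\kappa a\sqrt d\le a\sqrt d$. By induction, $|z_j|\le3a\sqrt d$ for all $j$. Hence $V,U\in[0,d]$ and $|g_m|+|\nabla U|\le7\kappa a\sqrt d\le\sqrt d$. ∎

**Proof of Lemma 8.** Interpolate one step by $X_s=X_0-s(\nabla\Phi+\zeta)(X_0)+\sqrt{2s}\,\xi$ for $0\le s\le\eta$. Let $\mathrm{KL}_s$ and $\mathrm{FI}_s$ be the divergences of its law from $\nu$. The interpolation inequality of Vempala and Wibisono (2019), in the form used by Yang and Wibisono (2022), follows from the Fokker–Planck equation and Young's inequality. It reads

$$
\tfrac{d}{ds}\mathrm{KL}_s\le-\tfrac34\mathrm{FI}_s+\mathbb E|(\nabla\Phi+\zeta)(X_0)-\nabla\Phi(X_s)|^2 .
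$$

By smoothness of $\Phi$, the last term is at most

$$
(2+4L^2\eta^2)\,\mathbb E|\zeta(X_0)|^2+4L^2\eta^2\,\mathbb E|\nabla\Phi(X_0)|^2+4L^2\eta d .
$$

The Donsker–Varadhan inequality gives $\mathbb E|\zeta(X_0)|^2\le(\mathrm{KL}_0+\mathcal E)/8$. From (F1) and $\mathbb E_\nu|\nabla\Phi|^2\le Ld$, we get $\mathbb E|\nabla\Phi(X_0)|^2\le4L^2\mathrm{KL}_0+2Ld$. With $\mathcal E'=\mathcal E+5L^2\eta d$, it follows that

$$
\tfrac{d}{ds}\mathrm{KL}_s\le-\tfrac32\mathrm{KL}_s+\tfrac12\mathrm{KL}_0+\mathcal E' .
$$

Integration gives $\mathrm{KL}_\eta\le(1-\eta')\mathrm{KL}_0+\eta'\mathcal E'$, where $\eta'=\frac23(1-e^{-3\eta/2})\ge\eta/2$. Iterating proves the claim. ∎

**Proof of Proposition 9.** Split $x=(x^{(1)},x^{(2)})$ into blocks of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $f_0(x)=\frac12x^\top Hx$, where $H$ multiplies the blocks by $\kappa_1=(2+\kappa)/3$ and $\kappa_2=(1+2\kappa)/3$. The constants in the estimates below do not depend on $c_1$, which is fixed in Step 6. Note that $\ell^2\le B\le4r_0^2d$.

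*Step 1: A typical set.* For $f_0$, each block of $z_j$ is the same block of $x$ times a scalar. This scalar is at least $1$ and depends only on $(|x^{(1)}|,|x^{(2)}|)$. So $V_0$ depends only on these two norms, and $V_0\ge|x|^2/2$.

Let $y_0$ attain $M_0$, and let $q^0(x)=M_0^{-1}e^{-V_0(x)-\mu|x-y_0|^2/2}$. By (6), $V_0\le2\kappa d$ on $[-1,1]^d$, so $M_0\ge e^{-Cd}$. Hence $q^0$ is at most $e^{Cd}$ times the standard Gaussian density.

Let $E$ be a subspace of codimension one in the first block that is orthogonal to $y_0$. For $c_0\in(0,1)$, define

$$
G=\big\{x:\ |P_Ex|\ge c_0\sqrt d,\ \ |x^{(2)}|\ge c_0\sqrt d,\ \ |x|\le\sqrt d/c_0\big\}.
$$

For small $c_0$, the Gaussian measure of its complement is at most $2(Cc_0)^{d/3}+e^{-d(1/c_0-1)^2/2}$. Fix $c_0$ small enough that $q^0(G)\ge1/2$. Both $q^0$ and $G$ are invariant under rotations of $E$.

*Step 2: The vector $b$ for the quadratic loss.* Let $x\in G$, and let $v_1,v_2$ be the unit vectors along its two blocks. We claim that

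$$
|b|\le C\sqrt B,\qquad\langle b,v_2\rangle\ge c\sqrt B.\tag{8}
$$

The first bound follows from (7), because $G$ lies outside $K$ once $2a<c_0$. We may impose this on $a$, since $c_0$ does not depend on $a$.

For the second bound, note that all $z_j$ and $g_j$ lie in the plane with basis $v_1,v_2$, with both coordinates in $[c\sqrt d,C\sqrt d]$. Write $u(\alpha)=(\cos\alpha,\sin\alpha)$ and $g_j=|g_j|u(\alpha_j)$, so that $\alpha_j\in[c,\pi/2-c]$. Put $\Delta_j=\alpha_j-\alpha_{j-1}$ and $\rho_j=|A(g_j)|$. Then

$$
g_{j+1}=Hx+\rho_jHu(\alpha_j),\qquad\rho_j\asymp r\sqrt d,\qquad|\rho_j-\rho_{j-1}|\le Cr\theta\sqrt d .
$$

Let $\wedge$ denote the determinant in this plane, so that $g_j\wedge g_{j+1}=|g_j||g_{j+1}|\sin\Delta_{j+1}$. First,

$$
g_0\wedge g_1=\rho_0|g_0|(\kappa_2-\kappa_1)\cos\alpha_0\sin\alpha_0 ,
$$

so $cr\le\Delta_1\le Cr$. For $j\ge1$, using $g_j\wedge g_{j+1}=Hz_j\wedge(g_{j+1}-g_j)$,

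$$
g_j\wedge g_{j+1}=\kappa_1\kappa_2\Big(\rho_j\int_{\alpha_{j-1}}^{\alpha_j}\langle z_j,u(\alpha)\rangle\,d\alpha+(\rho_j-\rho_{j-1})\,z_j\wedge u(\alpha_{j-1})\Big).
$$

The integrand lies in $[c\sqrt d,C\sqrt d]$. Thus $\Delta_{j+1}=t_jr\Delta_j+O(r\theta)$ with $t_j\in[c,C]$. By induction, $\Delta_m=tr^m+O(r\theta)$ with $t\in[c,C]$. Now (4) gives

$$
\langle b,v_2\rangle=\frac{\rho|g_m|}{|g_{m-1}|+\gamma}\Big(\frac{\gamma\cos\Delta_m\sin\alpha_{m-1}}{|g_{m-1}|+\gamma}+\sin\Delta_m\cos\alpha_{m-1}\Big).
$$

The prefactor is of order $r\sqrt d$. The bracket is at least $c\theta+cr^m-Cr\theta$. For small $r_0$ this proves (8).

*Step 3: The bumps.* Every angle is within $\pi/3$ of a multiple of $2\pi/3$. So for some $\tau\in\{0,2\pi/3,4\pi/3\}$, the set

$$
G'=\big\{x\in G:\ \cos\big(|z^{(2)}_{m-1}|/\ell-\tau\big)\ge\tfrac12\big\}
$$

has $q^0(G')\ge1/6$. Here $z_{m-1}$ is computed for $f_0$, so $G'$ is also invariant under rotations of $E$.

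Let $P$ project onto an $n$-dimensional subspace of $E$. A cap of angular radius $\pi/3$ on the sphere in $\mathbb R^n$ has measure at most $e^{-n/8}$. A greedy choice therefore gives $N$ points $p_i$ of norm $10\ell$ at mutual distances at least $10\ell$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Fix a smooth $\chi$ with $\chi(t)=0$ for $t\le c_0/2$ and $\chi(t)=t$ for $t\ge c_0$. Define

$$
\phi_i(z)=-\varepsilon\ell^2\,\omega\Big(\frac{|Pz-p_i|}{\ell}\Big)\Big[\sin\Big(\frac{\sqrt d}{\ell}\,\chi\Big(\frac{|z^{(2)}|}{\sqrt d}\Big)-\tau\Big)+\sin\tau\Big].
$$

This function is smooth and supported in $S_i(1)\cap\{|z^{(2)}|\ge c_0\sqrt d/2\}$. Since $\ell\le\sqrt d$,

$$
|\phi_i|\le2\varepsilon\ell^2,\qquad|\nabla\phi_i|\le C\varepsilon\ell,\qquad\|\nabla^2\phi_i\|\le C\varepsilon .
$$

Fix $\varepsilon>0$ so that the last bound is at most $(\kappa-1)/3$. The supports are disjoint and avoid the origin, so (W1) holds.

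*Step 4: Locality.* Consider any loss $f_0+\sum_is_i\phi_i$. If $|x|<c_0\sqrt d/4$, then by (6) no $z_j$ lies in the support of a bump.

Otherwise (6) gives $|g_j|\ge|z_j|\ge c\sqrt d$, so $A(g_j)$ is $g_j$ times a scalar in $[0,Cr]$. Since $PH=\kappa_1P$, we have $|P(z_{j+1}-x)|\le Cr(|Pz_j|+\ell)$. Induction yields $|P(z_j-x)|\le Cr(|Px|+\ell)$. For small $r_0$, it follows that

$$
\min(|Px|,|Pz_j|)\le11\ell\quad\Longrightarrow\quad|P(z_j-x)|\le\ell/4.\tag{9}
$$

So the points $z_0,\dots,z_m$ can meet the support of $\phi_i$ only if $x\in S_i(2)$. Deleting a bump that they do not meet changes neither these points nor $V(x)$. This proves (W2).

The same two cases show that $V_{i,s}(x)$ is continuous in $s$. By Lemma 7, $e^{-V_{i,s}}\le\mathbf 1_K+e^{-|x|^2/8}$. Hence $s\mapsto e^{-V_{i,s}}$ is continuous in $L^1$, and so $M_i$ is continuous. The bound $M_i(0)\le M_0$ is immediate.

*Step 5: Depth of the well.* Fix $x\in G'\cap S_i(1/4)$. Compute (1) for $f_0+s\phi_i$, and let a dot denote the derivative in $s$. By (6), $|g_j|\asymp\sqrt d$ for all $s\in[0,1]$. We have

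$$
\dot z_0=0,\qquad\dot g_j=\nabla\phi_i(z_j)+\big(H+s\nabla^2\phi_i(z_j)\big)\dot z_j,\qquad\dot z_{j+1}=DA(g_j)\dot g_j .
$$

By (5) and induction, $|\dot g_j|\le C\ell$, $|\dot z_j|\le Cr\ell$ and $|\dot b|\le Cr\ell$. Marking values at $s=0$ by a superscript $\circ$, we obtain

$$
b=b^\circ+O(r\ell),\qquad\dot g_{m-1}=\nabla\phi_i(z^\circ_{m-1})+O(r\ell).
$$

By (9), $z^\circ_{m-1}\in S_i(1/2)$, and its second block has norm at least $c_0\sqrt d$. Since $x\in G'$, it follows that $\nabla\phi_i(z^\circ_{m-1})=-\varepsilon\ell\,t\,v_2$ for some $t\in[\frac12,1]$. Using (8),

$$
\dot V_{i,s}(x)=\phi_i(z_m)+\langle b,\dot g_{m-1}\rangle\le-c\ell\sqrt B+Cr\ell\sqrt B+C\ell^2 .
$$

Integrate over $s\in[0,1]$. For all sufficiently small $r_0$ and $c_1$, and with $c_2>0$ independent of $c_1$,

$$
V_{i,1}(x)\le V_0(x)-c_2\ell\sqrt B=V_0(x)-(c_2/c_1)\ell^2.\tag{10}
$$

*Step 6: Mass of the well.* Under $q^0$, condition on $x-P_Ex$ and on $t=|P_Ex|$. These determine whether $x\in G'$, and on that event $t\asymp\sqrt d$. Conditionally, $P_Ex$ is uniform on the sphere of radius $t$ in $E$. With $k=\dim E$, the density of $Px$ at a point $v$ is therefore

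$$
\frac{\Gamma(k/2)}{\Gamma((k-n)/2)\,(\pi t^2)^{n/2}}\Big(1-\frac{|v|^2}{t^2}\Big)^{(k-n-2)/2}.
$$

Recall that $n\le\ell^2\le4r_0^2d$. The first factor is thus at least $c^n$, and the density is at least $e^{-C\ell^2}$ for $|v|\le11\ell$.

A ball of radius $\ell/4$ in $\mathbb R^n$ contains a unit cube, because $n\le\ell^2/10$. Hence $q^0(G'\cap S_i(1/4))\ge e^{-C\ell^2}/6$. Together with (10), this gives

$$
M_i(1)\ge J_i(y_0;1)\ge\tfrac16\,e^{(c_2/c_1-C)\ell^2}M_0 .
$$

Fix $c_1$ so small that $c_2/c_1\ge C+3$. Then (W3) holds whenever $\ell\ge1$. ∎

### B.2 Proofs for Section 3.1

**Proof of Theorem 1.** The mode of $\nu_y$ has norm at most $|y|$, and $\mathrm{vol}(K)\le(8\pi ea^2)^{d/2}$. By (F3) and the choice of $a$,

$$
\mathbb E_{\nu_y}|x|^2\le2(d+|y|^2),\qquad\nu_y(K)\le e^{-20d}.\tag{11}
$$

By Lemma 7, the restriction of $W$ to the sphere $\partial K$ is $C\sigma\sqrt d$-Lipschitz and takes values in $[-d,d]$. Extend it into $K$ with the same Lipschitz constant and range. Let $\widetilde W$ equal this extension on $K$ and equal $W$ elsewhere. Then

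$$
|\nabla\widetilde W|\le C\sigma(|x|+\sqrt d)\ \text{ a.e.},\qquad|W-\widetilde W|\le2d\,\mathbf 1_K .
$$

Let $\psi$ be the function $-\widetilde W(x)+\mu\langle y'-y,x\rangle$ minus its $\nu_y$-mean. Put $B'=B+\sigma^2|y|^2+|y-y'|^2$. Since $\sigma\le2r_0$ is small, (F4), (3) and (11) give $\mathbb E_{\nu_y}e^{4\psi}\le e^{CB'}$.

The ratio $q_{y'}/\nu_y$ is proportional to $w=e^{\psi+\widetilde W-W}$. The inequalities of Jensen and Cauchy–Schwarz give

$$
\mathbb E_{\nu_y}w\ge e^{-2d\,\nu_y(K)},\qquad\mathbb E_{\nu_y}w^2\le e^{CB'}\big(1+e^{4d}\nu_y(K)^{1/2}\big).
$$

Therefore $D_2(q_{y'}\|\nu_y)\le CB'+e^{-6d}+4de^{-20d}\le CB'+e^{-d}$. ∎

### B.3 Proofs for Section 3.2

**Proof of Theorem 2.** Take $\mu=\lambda$. The function $e^{-V}$ is bounded and integrable. So $I$ is smooth and vanishes at infinity, $F$ attains its minimum, and

$$
\nabla F(y)=\lambda(y-\mathbb E_{q_y}x),\qquad\nabla^2F(y)=\lambda\,\mathrm{Id}-\lambda^2\mathrm{Cov}(q_y)\preceq\lambda\,\mathrm{Id}.\tag{12}
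$$

*Step 1: Location of critical points.* Define $F_U$ like $F$, with $U$ in place of $V$. By (12) and (F2), it is $\frac\lambda{1+\lambda}$-strongly convex. By (F3), $|\nabla F_U(0)|\le\lambda\sqrt d$, so its minimizer $y_U$ has norm at most $C\sqrt d$. If $\nabla F(y)=0$, then (F1) and Theorem 1 give

$$
\tfrac\lambda{1+\lambda}|y-y_U|\le|\nabla F_U(y)|=\lambda|\mathbb E_{q_y}x-\mathbb E_{\nu_y}x|\le C\big(\sqrt B+\sigma|y-y_U|+e^{-d/2}\big).
$$

For small $r_0$, the term $\sigma|y-y_U|$ can be absorbed on the left. Hence

$$
|y-y_U|\le R:=C(\sqrt B+e^{-d/2}).\tag{13}
$$

Every critical point is thus within $2R$ of a global minimizer. With (12), this proves part 2.

*Step 2: Small $B$.* Let $y$ lie in the ball (13). For a unit vector $v$, put $X=\langle v,x-\mathbb E_{\nu_y}x\rangle$. Fact (F4) gives $\mathbb E_{\nu_y}X^4\le C$. By (F2), Cauchy–Schwarz and Theorem 1,

$$
\mathrm{Var}_{q_y}X\le\mathbb E_{q_y}X^2\le\tfrac1{1+\lambda}+C\big(e^{C(B+e^{-d})}-1\big)^{1/2}.
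$$

For $B\le c$ and $d\ge d_0$, this is less than $1/\lambda$. So $F$ is strictly convex on a ball containing all its critical points. This proves part 1.

*Step 3: Large $B$.* Use Proposition 9, and note that $\min(1,\lambda)\ell^2\ge10n$. Suppose $|Py-p_i|\ge4\ell$, and let $\bar y$ be the projection of $y$ onto the convex set $S_i(2)$. Then $|x-y|^2\ge|x-\bar y|^2+4\ell^2$ for all $x\in S_i(2)$, so

$$
J_i(y;s)\le e^{-20n}M_i(s)\qquad\text{whenever }|Py-p_i|\ge4\ell.\tag{14}
$$

By (W3), we can choose $s_1,\dots,s_N$ with $M_1(s_1)=e^{2n}M_0$ and $M_i(s_i)=e^nM_0$ for $i\ge2$. For the loss $f_0+\sum_is_i\phi_i$, (W2) gives

$$
\max_iJ_i(y;s_i)\le I(y)\le M_0+\sum_iJ_i(y;s_i).
$$

The sets $S_i(4)$ are disjoint, and $Ne^{-18n}\le1$. By (14), $I\le2M_0$ outside their interiors, and $I\le M_i(s_i)+2M_0$ on $S_i(4)$.

The maximum of $I$ over $S_i(4)$ is at least $M_i(s_i)$, so it is attained in the interior. It is therefore a local minimum of $F$. For $i\ge2$, its value exceeds $\min F$ by at least $n-1$, and lies at least $n-1$ below every value of $F$ on $\partial S_i(4)$. Since $n\asymp B$, part 3 follows. ∎

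### B.4 Proofs for Section 3.3

**Proof of Theorem 3.**

*Step 1: Lower bound.* For $B\le C$, the bound is trivial with small $c$. Otherwise use Proposition 9, with $\mu=0$ for (T1) and (T2), and with $\mu=\lambda$ for (T3). Consider the loss $f_0+\phi_i$.

- For (T1), (W2) and (W3) give $\pi_{\rm SAM}(S_i(2))\ge1-e^{-\ell^2}$.
- For (T2), the projected Gaussian noise has norm above $2\ell$ with probability at most $n/(4\lambda\ell^2)\le1/40$. So $\pi_{\rm LSAM}(S_i(4))\ge0.9$.
- For (T3), (W2), (W3) and (14) give $I\le(e^{-10n}+e^{-20n})M_i(1)$ outside $S_i(4)$. So $F\ge\min F+9n>\min F+cB+1$ there.

In each case, a correct algorithm outputs a point of $S_i(4)$ with probability at least $1/2$.

Now fix the algorithm's randomness and run it on $f_0$. Its queries meet at most $Q$ of the sets $S_i(1)$. For every other index $i$, the run on $f_0+\phi_i$ is identical, even if all derivatives are returned. The output lies in at most one set $S_i(4)$. Summing over $i$ and averaging over the randomness gives $N/2\le Q+1$.

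*Step 2: Proposals.* Let $|y|\le C\sqrt d$. The drift $\bar g_j+\mu(x-y)$ has error at most $\kappa4^{-j}|x|$ by Lemma 7. For $j\ge C$, (3) and (11) then give $\mathcal E\le C16^{-j}d$ in Lemma 8. By (F1), a standard Gaussian start has KL divergence at most $Cd$ from $\nu_y$. So $\nu_y$ can be sampled within total variation $\delta$ using $(d/\delta)^C$ queries.

When $T$ samples are needed, take $\delta=1/(100T)$ and couple them with exact samples. The coupling fails with probability at most $1/100$. By Markov's inequality, all exact samples satisfy $|x|^2\le CTd$, except with probability $1/100$. On that event, Lemma 7 evaluates $U$ at each sample within $1/100$, using $O(\log(Td))$ queries. Evaluating $V$ takes $m+1$ queries. The total cost is $C(Td)^C$.

*Step 3: Sampling.* Let $\mu=0$ and $w=\pi_{\rm SAM}/\nu_0$. For exact samples $x_1,\dots,x_T$ and a measurable set $\Omega$, put $Z_\Omega=T^{-1}\sum_tw(x_t)\mathbf 1_\Omega(x_t)$ and $Z=Z_{\mathbb R^d}$. The resampled point lies in $\Omega$ with probability $\mathbb E[Z_\Omega/Z]$, while $\pi_{\rm SAM}(\Omega)=\mathbb EZ_\Omega$.

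Since $|Z_\Omega/Z-Z_\Omega|\le|1-Z|$, the total variation error is at most $(\mathbb Ew^2/T)^{1/2}$. By Theorem 1, this is at most $1/10$ for $T=\lceil Ce^{CB}\rceil$. The approximations of Step 2 add less than $1/10$. This solves (T1), and adding Gaussian noise solves (T2).

*Step 4: Coarse optimization.* Let $\mu=\lambda$. The map $y\mapsto\mathbb E_{\nu_y}x$ has Jacobian $\lambda\,\mathrm{Cov}(\nu_y)$. By (F2) it is a $\frac\lambda{1+\lambda}$-contraction, and its fixed point is $y_U$. An empirical mean of $T$ samples has mean squared error at most $d/T$.

For a small constant $\delta$, $O(\log d)$ iterations with polynomially many samples therefore give $|\hat y-y_U|\le\delta$ with probability at least $0.95$. By (12) and (13),

$$
F(\hat y)-\min F\le\tfrac\lambda2(R+\delta)^2\le CB+1 .
$$

*Step 5: Refinement.* Take a $\lambda^{-1/2}$-net of the ball of radius $R+\delta$ around $\hat y$, with at most $e^{Cd\log d}$ points. By (12) and (13), one of its points has $F\le\min F+1/2$. For $y$ in the net, let

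$$
w_y(x)=\exp\big(-W(x)-\tfrac\lambda2|x-y|^2+\tfrac\lambda2|x-\hat y|^2\big).
$$

Under $\nu_{\hat y}$, its mean is $I(y)$ times a factor independent of $y$. By Theorem 1, $\mathbb Ew_y^2\le Ce^{CB}(\mathbb Ew_y)^2$.

Draw $Cd\log d$ groups of $Ce^{CB}$ samples, shared by all net points, and take the median of the group means. By the inequalities of Chebyshev and Hoeffding and a union bound, all estimates are correct within a factor $e^{\pm1/5}$ with probability at least $0.95$. The point with the largest estimate then has error at most $\frac12+2(\frac15+\frac1{100})<1$. Including Step 2, the total failure probability is below $1/4$, and the cost is $Cd^Ce^{CB}$. ∎

**Proof of Corollary 4.** For fixed $\gamma$ and large $d$, $B\asymp\gamma^2d^{2\beta-1}+d^{(2m+2)\beta-m}$. The first term tends to zero. Now apply Theorem 3. ∎

**Proof of Proposition 5.** Exchanging two suprema gives

$$
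f^{\max}(x)=\sup_p\{\langle p,x\rangle-f^*(p)+\rho|p|\}.
$$

Put $h_0=\rho a\sqrt d/2\le d$. For $\gamma=0$ we have $\rho|p|-h_0\le h(p)\le\rho|p|$, with equality on the left when $|p|\ge a\sqrt d$. Hence $0\le f^{\max}-U\le h_0$.

Outside $K$, the maximizer $\nabla U(x)$ in the definition of $U(x)$ has norm at least $a\sqrt d$, so $f^{\max}-U=h_0$ there. The proof of Theorem 1 therefore applies to $f^{\max}$ with $\sigma=B=0$, and so does (13). A single proposal solves (T1), adding noise solves (T2), and the coarse point $\hat y$ solves (T3). None of these steps evaluates $f^{\max}$. ∎

### B.5 Proofs for Section 4

**Proof of Theorem 6.** Apply Lemma 8 to $\nu_y$ with $\zeta=g_m-\nabla U$. Lemma 7, (3) and (11) give

$$
\mathcal E\le\log\big(e^{C\sigma^2(d+|y|^2)}+e^{8d}\nu_y(K)\big)\le C(B+\sigma^2|y|^2)+e^{-d}.
$$

By (F1), the initial KL divergence is at most $C(d+|y|^2)$. Pinsker's inequality then bounds $\mathrm{TV}(\mathrm{Law}(x_t),\nu_y)$. With Theorem 1, it also bounds $\mathrm{TV}(\nu_y,q_y)$. The triangle inequality completes the proof. ∎
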